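# Computing FracMinHash sketches without hashing every k-mer

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation** A FracMinHash sketch with scale factor $s$ keeps a fraction $s$ of the $k$-mers of a sequence. Generators such as sourmash and frac-kmc hash every distinct $k$-mer and then discard almost all the values. We ask how much of this work is necessary if the hash function may be redesigned but must keep the independence on which the accuracy guarantees rest.

**Theoretical contributions** Consider a packed DNA sequence with $n$ $k$-mers, where $k\le n$, on a machine with $\Theta(\log n)$-bit words. We construct a hash function whose retained $k$-mers can be listed in $O(n/\log n+sn)$ expected time, for every $s$. For $k=O(\log n)$ the function is $n^{\Omega(1)}$-wise independent. For larger $k$ it has this independence, with high probability, on any fixed set of polynomially many $k$-mers. No strongly 2-universal family allows a faster listing when $s\ge4/\min\{4^k,H\}$, where $H$ is the size of the hash range.

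We also determine the price of full independence. Suppose that all randomness comes from an oracle returning $w$-bit words, and that $s\le1/2$, $w/s\le n$ and $7\log_2 n+4\le k\le n$. Then $\Theta(n/\log(w/s)+sn)$ expected oracle calls are necessary and sufficient.

**Practical implications** The cosine similarity of two packed sequences can be estimated in $O(n/\log n+sn)$ expected time, with essentially the error bound known for ideal hashing. The results are asymptotic, and we do not provide an implementation.

**Keywords** Hashing, Sketching, FracMinHash, k-mer, Packed strings, Lower bounds

## Introduction

Large collections of genomes and metagenomes are commonly compared through small samples of their $k$-mers. FracMinHash [1], which descends from the sampling schemes of Broder [2], retains a $k$-mer when its hash value falls in the lowest fraction $s$ of the range. Hera and Koslicki [3] showed that such sketches approximate the cosine similarity and several other measures. They set up their theory for strongly 2-universal hash functions and noted that their Chernoff bounds require more independence than that.

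The same work found sketch generation to be a bottleneck and introduced the faster generator frac-kmc. This program applies the hash threshold to the $k$-mers produced by a $k$-mer counter. At the usual scale factor $s=1/1000$, only one hash value in a thousand reaches the output. The input occupies $O(n/\log n)$ machine words and the output has about $sn$ entries, so neither accounts for a linear running time. *Must the discarded $k$-mers be hashed at all?*

Existing techniques do not settle this question. Rolling hash functions spend constant time on every position, and a function that rolls in the strict sense cannot be even 3-wise independent [4]. The highly independent functions of Siegel [5] and Thorup [6] take constant time per key. Vector instructions accelerate the related task of computing minimizers [7], but every position is still hashed.

One can instead sample minimizers or whole super-$k$-mers, but this changes the statistics. Minimizers bias the Jaccard estimate [8], and super-$k$-mer sampling [9] retains $k$-mers in correlated clusters. The closest work in spirit is on output-sensitive consistent sampling of pairs [10] and subsets [11], which provides pairwise independence. We know of no earlier sublinear-time bound for a highly independent sample of $k$-mers.

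In this paper, we show that the discarded $k$-mers need not be hashed one by one. We split each $k$-mer into a long *core*, shared with its neighbors, and a short *label*. We then encode the hash values of a small group of $k$-mers by a bijection, so that a few leading bits usually show that the whole group is discarded. A bijection preserves uniformity, so this shortcut introduces no correlation. Together, these two steps process $\Theta(\log n)$ positions in constant time, apart from the cost of the output.

Cores adapt super-$k$-mers [12] and string synchronizing sets [13], including the latter's treatment of periodic regions. The bijection is a discrete form of generating the smallest of several random values first, as in [14].

We also study full independence. Given an ideal source of randomness, the number of calls can be reduced by a logarithmic factor, and we prove that no scheme does better. This lower bound uses the heavy-query method of cryptography [15, 16], together with a new inequality for the $k$-mers of a random sequence. Table 1 summarizes the results.

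**Table 1** Expected cost of listing the retained $k$-mers, under the hypotheses of the cited theorems

| Independence | Resource | Upper bound | Lower bound |
|---|---|---|---|
| From 2-wise to $n^{\delta}$-wise, with $k=O(\log n)$ | Time | $O(n/\log n+sn)$, Theorem 1 | Matching, Theorem 2 |
| Full | Oracle calls | $O(n/\log(w/s)+sn)$, Theorem 4 | Matching, Theorem 5 |

## Preliminaries

**Sequences and sketches** Let $\Sigma=\{A,C,G,T\}$, $\Omega=\Sigma^k$ and $[m]=\{0,\dots,m-1\}$. Logarithms are binary. The input $S$ has length $n+k-1$, where $k\le n$. Its $k$-mers are $S_i=S[i..i+k)$ for $i\in[n]$.

A hash function maps $\Omega$ to $[H]$, where $H=2^w$. The scale factor $s\in(0,1]$ is such that $sH$ is an integer, and $x$ is *retained* if $h(x)<sH$. To *sketch* $S$ is to list all pairs $(i,h(S_i))$ for which $S_i$ is retained. The set of listed hash values is the FracMinHash sketch. Our algorithms, and those covered by our lower bounds, are correct with probability one.

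**Independence** A random $h$ is *$K$-independent on $U\subseteq\Omega$* if its values on any $K$ or fewer distinct elements of $U$ are independent and uniform. Strong 2-universality is 2-independence on $\Omega$. We call $h$ *fully random* if all its values are independent and uniform.

**Two cost models** In the *word RAM*, words have $w=\Theta(\log n)$ bits, with $w$ even and $w\ge\log n$. Arithmetic, bitwise operations, memory accesses and random words have unit cost. The input is *packed*, with $w/2$ letters per word.

In the *oracle model*, $w$ is arbitrary, and there is a countable array of independent uniform $w$-bit cells. The hash function may be any measurable function of this array. Reading a cell costs one call, and all other work is free. This models an ideal general-purpose hash routine that can be applied to any string.

**Tabulation** Let $\Phi=\{0,1\}^\tau$, and let $c$ and $d\ge6c$ be constants. A simple tabulation function $\varphi:\Phi^c\to\Phi^d$ is the XOR of $c$ random table entries, one for each input character.

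The function is *$K$-unique* if every nonempty set of at most $K$ keys contains a key $y$ with the following property: for some $j$, no other key of the set has the same $j$-th output character $\varphi_j(y)$. Thorup [6, Theorem 1] proved that $\varphi$ is $|\Phi|^{1/(5c)}$-unique with probability $1-o(|\Phi|^{2-d/(2c)})$.

**Chernoff bound under limited independence** Let $X$ be a sum of $K$-wise independent Bernoulli variables, with mean $\mu$. For $0<\eta\le1$, [17, Theorem 5] gives
$$\Pr[|X-\mu|\ge\eta\mu]\le\max\{e^{-\lfloor\eta^2\mu/3\rfloor},\,e^{-\lfloor K/2\rfloor}\}.\tag{1}$$

**Periods** By the theorem of Fine and Wilf [18], a string of length at least $p+q$ with periods $p$ and $q$ also has period $\gcd(p,q)$.

## Theoretical Results

The constructions and proofs are collected in Section Methods.

### Sketching in optimal time

**Theorem 1** *Fix $\gamma\ge1$. There is $\delta>0$ such that, for all large $n$ and all $k\le n$, there is a random function $h:\Omega\to[H]$ with the following properties. It is determined by two independent seeds $\alpha,\beta$, and its tables are built in $O(\sqrt n)$ expected time on the word RAM.*

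*(a) Let $U\subseteq\Omega$ be any set with $|U|\le n^\gamma$. With probability at least $1-n^{-\gamma}$ over $\alpha$, the function $h$ is $\lfloor n^\delta\rfloor$-independent on $U$ over the choice of $\beta$.*

*(b) For every $\alpha$, every $s$ and every packed $S$, the sequence can be sketched in time $O(n/\log n+sn)$ in expectation over $\beta$.*

*Proof* See Section Proofs of theorems. □

If $k\le(\gamma/2)\log n$, we may take $U=\Omega$. Fixing a successful $\alpha$ then gives an exactly $\lfloor n^\delta\rfloor$-independent family on all $k$-mers. One function serves every scale factor, so sketches can be downsampled in the usual way.

Weakening the independence to strong 2-universality cannot improve this running time.

**Theorem 2** *Let $h$ be strongly 2-universal, and let $s\ge4/\min\{4^k,H\}$. For every packed $S$, every word RAM algorithm needs expected time $\Omega(n/\log n+sn)$ to sketch $S$, even if it knows $h$ for free.*

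*Proof* See Section Proofs of theorems. □

The function of Theorem 1 is independent enough to recover the exponent in the cosine bound of [3, Theorem 3].

**Corollary 3** *Let $A$ and $B$ be the $k$-mer sets of two packed sequences with at most $n$ $k$-mers each, and suppose that $A\cap B\neq\emptyset$ and $H\ge n^4$. Let $\cos\theta=|A\cap B|/\sqrt{|A||B|}$. Using Theorem 1 with $\gamma=2$, the cosine $\cos\theta'$ of the two sketches can be computed in expected time $O(n/\log n+sn)$. For $0<\epsilon<1$, the inequality $|\cos\theta'-\cos\theta|\le\epsilon\cos\theta$ fails with probability at most*
$$9\exp\left\{-\frac{s|A\cap B|\,\epsilon^2}{3(2+\epsilon)^2}\right\}+O(n^{-2}).$$

*Proof* See Section Proofs of theorems. □

### The price of full independence

For the oracle model, assume $s\le1/2$ and write $\Lambda=\log(w/s)$.

**Theorem 4** *Suppose that $w/s\le n$ and $k\ge\Lambda$. There is a fully random $h$, defined from the oracle, such that every $S$ can be sketched with $O(n/\Lambda+sn)$ expected calls.*

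*Proof* See Section Proofs of theorems. □

**Theorem 5** *Suppose that $4^k\ge(2wn/s)^7$. For every fully random $h$ defined from the oracle, every sketching algorithm makes $\Omega(n/\Lambda+sn)$ expected calls on a uniformly random $S$.*

*Proof* See Section Proofs of theorems. □

Theorem 5 places no restriction on how $h$ is built from the oracle. In particular, evaluating $h$ on a single $k$-mer may be arbitrarily expensive. Both theorems apply when $w/s\le n$ and $k\ge7\log n+4$.

The results also separate the two levels of independence. Take $k=\lceil4\log n\rceil$, $w=\Theta(\log n)$ and $s=\Theta(1/\log n)$. An $n^{\Omega(1)}$-independent sketch takes $O(n/\log n)$ time. A fully random one takes $\Theta(n/\log\log n)$ calls, even when computation is free.

## Methods

### Cores and labels

Fix $\tau\ge1$ with $4\tau\le k$, and a uniformly random order $\pi$ on $\Sigma^{3\tau}$. The *head* of a $k$-mer $x$ is $x[0..4\tau)$, and its *tail* is $x[k-\tau..k)$. Its *windows* are the strings $x[j..j+3\tau)$ for $j\in[\tau]$.

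Call $x$ *periodic* if some window has a period less than $\tau$. Otherwise its windows are distinct. Define the *anchor* $a(x)$ as follows.

- If $x$ is not periodic, $a(x)$ is the offset of its $\pi$-smallest window.
- If $x$ is periodic, let $p<\tau$ be the least period of $x[\tau..3\tau)$, a string contained in every window. Then $a(x)$ is the largest $a\le k$ such that $x[\tau..a)$ has period $p$.

Set
$$r(x)=(k-a(x))\bmod\tau,\qquad \mathrm{core}(x)=x[a(x)..k-r(x)),\qquad \lambda(x)=(\text{head},\text{tail},r(x)).$$
We call $\lambda(x)$ the *label* of $x$. There are at most $\tau4^{5\tau}$ labels.

A *block* is an interval of at most $\tau$ positions of $S$. It is *flat* if $a(S_i)=k$ throughout, in which case all its cores are empty. It is *moving* if all its cores are the same fragment of $S$ and $r$ increases by one at each step.

**Lemma 6** *(i) The core and the label determine $x$.*

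*(ii) The positions of any $S$ can be partitioned into flat and moving blocks, whose expected number is $O(n/\tau)$.*

*(iii) For $\tau=\lfloor(\log n)/40\rfloor$, the blocks and the locations of their cores can be found in $O(n/\log n)$ expected time, after $O(\sqrt n)$ expected preprocessing time.*

*Proof* (i) The anchor equals $k-r(x)-|\mathrm{core}(x)|$. The head determines whether $x$ is periodic. It also determines $x[0..a(x))$, by periodic extension if necessary. The tail supplies the last $r(x)$ letters.

(ii) A *run* is a fragment of $S$ of length at least $3\tau$ whose least period is less than $\tau$, and which cannot be extended with that period. By Fine and Wilf, any $2\tau$ consecutive letters of a run have the same least period as the run. Distinct runs therefore overlap in fewer than $2\tau$ letters, and their starting points are more than $\tau$ apart. So there are $O(n/\tau)$ runs, of total length $O(n)$.

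If $S_i$ is periodic, one of its windows lies in a run $S[u..v)$. This run is unique, since it contains $S[i+\tau..i+3\tau)$. The positions assigned to it form an interval, on which
$$i+a(S_i)=\min\{v,i+k\}.$$
Cut at both ends of each such interval, and at the point where $i+k$ first exceeds $v$.

Also cut between consecutive nonperiodic positions when the absolute anchor $i+a(S_i)$ changes. A change requires the departing window to be the smallest of $S_i$, or the arriving window to be the smallest of $S_{i+1}$. This has probability at most $2/\tau$.

We obtain $O(n/\tau)$ intervals in expectation. On each, either $a(S_i)=k$ throughout or the absolute anchor is constant. Cut the first kind every $\tau$ positions, and the second kind before each position with $r(S_i)=0$. This adds at most $n/\tau$ cuts plus one per interval, and produces the required blocks.

(iii) Two consecutive periodic positions $i,i+1$ belong to the same run exactly when $S[i+\tau..i+3\tau+1)$ has a period less than $\tau$. Hence the anchor changes, the ends of the periodic intervals and their periods are all determined locally. One table indexed by $5\tau$ letters lists them for $\tau$ consecutive positions, with arbitrary padding at the end of $S$. It takes $2^{10\tau}\,\mathrm{polylog}\,n$ expected time to draw $\pi$ and build this table.

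The end $v$ of a run is found by comparing $S$ with its shift by the period, $\tau$ letters at a time. This costs $O(n/\tau)$ over all runs. The remaining cuts are computed arithmetically. □

### Encoding the minimum first

For integers $b,N\ge1$, list the vectors of $[2^b]^N$ in nondecreasing order of their smallest entry, breaking ties lexicographically. For $z\in[2^{bN}]$, let $\Pi(z)$ be the vector in position $z$. Let $\mathrm{lead}(z)$ be the number formed by the leading $b$ bits of $z$.

**Lemma 7** *If $z$ is uniform, the entries of $\Pi(z)$ are independent and uniform. If an entry of $\Pi(z)$ is less than an integer $t$, then $\mathrm{lead}(z)<Nt$.*

*Proof* The map $\Pi$ is a bijection. At most $Nt\,2^{b(N-1)}$ vectors have an entry less than $t$, and they come first in the list. □

### Construction of the hash function

For Theorem 1, set
$$\tau=\lfloor(\log n)/40\rfloor,\qquad \ell=\lfloor(\log\tau)/10\rfloor,\qquad N=\ell\,16^\ell,\qquad b=\lceil\log\tau\rceil .$$
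For large $n$ we have $N^2\le\tau$, $bN\le\tau$ and $b=O(\ell)$. If $k<4\tau$, we simply store a fully random $h$ in a table. Assume from now on that $k\ge4\tau$.

**Groups** For a label $\lambda=(u,v,r)$, put $\rho=r\bmod\ell$ and define its *group* by
$$g(\lambda)=\big(r-\rho,\ u[\ell-\rho..4\tau-\rho),\ v[\ell-\rho..\tau-\rho)\big).$$
Let $\iota(\lambda)\in[N]$ encode $\rho$ and the $2\ell$ omitted letters. The pair $(g(\lambda),\iota(\lambda))$ determines $\lambda$.

In a moving block, each step shifts the head and the tail by one letter and increases $r$ by one. The group therefore stays the same until $r$ reaches a multiple of $\ell$. So a moving block meets at most $\lceil\tau/\ell\rceil$ groups.

**The seed $\alpha$** Identify $\Sigma$ with $[4]$. Choose a prime $P\in[n^{3\gamma+6},2n^{3\gamma+6}]$ and a uniform $\xi\in\mathbb Z_P$. The Karp–Rabin fingerprint [19] of a string $y$ of length at most $k$ is
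$$f(y)=\Big(|y|,\ \sum_i y[i]\,\xi^{|y|-1-i}\bmod P\Big).$$
Regard it as a key of $c=O(1)$ characters from $\Phi=\{0,1\}^\tau$. Draw a simple tabulation function $\varphi:\Phi^c\to\Phi^d$. Choose the constant $d$ so that $\varphi$ is $K$-unique with probability at least $1-n^{-\gamma}/2$, where $K=\lfloor2^{\tau/(5c)}\rfloor=n^{\Omega(1)}$. The seed $\alpha$ consists of $f$ and $\varphi$.

**The seed $\beta$** This seed consists of $\pi$ and, for each $j\in[d]$, two tables with independent uniform entries. The table $G_j$ is indexed by a character and a group, and its entries have $bN$ bits. The table $G'_j$ is indexed by a character and a label, and its entries have $w-b$ bits.

For a $k$-mer $x$ with label $\lambda$ and $F=f(\mathrm{core}(x))$, define
$$z(x)=\bigoplus_jG_j[\varphi_j(F),g(\lambda)],\qquad \mathrm{top}(x)=\Pi(z(x))_{\iota(\lambda)},$$
$$h(x)=2^{w-b}\,\mathrm{top}(x)+\bigoplus_jG'_j[\varphi_j(F),\lambda].\tag{2}$$

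### Implementation of the sketch generator

We first compute the blocks. We also compute the fingerprints of the prefixes of $S$ whose lengths are multiples of $\tau$, and the corresponding powers of $\xi$. With a table for strings of at most $\tau$ letters, this takes $O(n/\tau)$ time. Afterwards, the fingerprint of any fragment is available in constant time.

The *descriptor* of a block with $m$ positions starting at $i$ consists of its type, $m$, $r(S_i)$, and the two strings
$$S[i..i+m-1+4\tau)\qquad\text{and}\qquad S[i+k-\tau..i+k+m-1).$$
It has at most $15\tau$ bits and determines all labels in the block.

In a flat block the core is empty, so the descriptor determines all hash values. A table lists the offsets in increasing order of hash value, and we scan this list while the values are below $sH$. When $k<4\tau$, we treat each $\tau$ consecutive positions in the same way, indexing the table by the at most $5\tau$ letters they cover.

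For a moving block, we evaluate $\varphi(F)$ once. We put $t=\lceil s2^b\rceil$ and proceed as follows.

1. **Find the open groups.** For each $j$, a table indexed by $\varphi_j(F)$ and the descriptor returns the concatenation of $\mathrm{lead}(G_j[\varphi_j(F),g])$ over the groups $g$ of the block. This string has $O(\tau b/\ell)=O(\tau)$ bits. The XOR of the $d$ strings gives $\mathrm{lead}(z)$ for every group. A group is *open* if $\mathrm{lead}(z)<Nt$. Lookups indexed by $t$ and by $O(1)$ pieces of at most $\tau$ bits produce the bit mask of open groups.

2. **Fetch their codes.** A table splits this mask into batches of $D=\lfloor\tau/(bN)\rfloor$ groups, the last possibly smaller. For each batch and each $j$, a table indexed by $\varphi_j(F)$, the descriptor and the batch mask returns the concatenated full entries of $G_j$. Their XOR has at most $\tau$ bits and contains $z$ for every group in the batch.

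3. **Decode.** A table indexed by the descriptor, the batch mask and this XOR lists the offsets belonging to the batch in increasing order of $\mathrm{top}$. We scan the list while $\mathrm{top}<t$. For each such *candidate*, we evaluate (2) in constant time and report it if it is retained.

Every table index has at most $17\tau+O(1)$ bits. Once $\Pi$ has been tabulated, each entry takes polylogarithmic time to compute. All tables are therefore built in $n^{17/40}\,\mathrm{polylog}\,n=O(\sqrt n)$ expected time. They depend on neither $S$ nor $s$.

### Proofs of theorems

**Proof of Theorem 1** The case $k<4\tau$ is immediate from the construction, so let $k\ge4\tau$.

(a) The $k$-mers of $U$ have at most $n^{\gamma+2}$ distinct substrings. Any two of these have equal fingerprints with probability at most $n/P$. Thus, with probability at least $1-n^{-\gamma}$, the map $f$ is injective on these substrings and $\varphi$ is $K$-unique. Fix such an $\alpha$, and condition on any $\pi$.

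We use the peeling argument of Siegel [5]. Consider at most $K$ distinct pairs $(F,g)$, and choose a group $g$ that occurs among them. Apply $K$-uniqueness to the fingerprints paired with $g$. It shows that one pair uses an entry of some $G_j$ that no other pair uses. Its $z$-value is therefore uniform and independent of the others. Removing this pair and repeating shows that all the $z$-values are independent and uniform.

The same argument applies to the tables $G'_j$ and to distinct pairs $(F,\lambda)$.

Now take at most $K$ distinct $k$-mers from $U$. By Lemma 6(i), their pairs $(F,\lambda)$ are distinct. Those that share a pair $(F,g)$ have different indices $\iota$. By Lemma 7, their top parts are independent and uniform. So are their low parts, which come from separate tables. This proves (a) for a suitable $\delta>0$.

(b) A retained $k$-mer has $\mathrm{top}(x)<t$. By Lemma 7 its group is open, so it becomes a candidate and is reported. The algorithm is therefore correct for all seeds.

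For the running time, condition on $\alpha$ and $\pi$, which fixes the blocks. Each $z(x)$ and each $h(x)$ is uniform. A position is a candidate with probability at most
$$t/2^b\le s+1/\tau,$$
and a group is open with probability at most $N(s+1/\tau)$. The expected number of batches in a moving block is thus at most
$$1+\frac{\lceil\tau/\ell\rceil\,N(s+1/\tau)}{D}=1+O\!\left(\frac b\ell\,N^2\Big(s+\frac1\tau\Big)\right)=O(1+s\tau).$$

Each block, batch, candidate and reported position costs constant time. Averaging over $\pi$ and applying Lemma 6 gives $O(n/\tau+sn)$. □

**Proof of Theorem 2** The expected length of the output is $sn$.

Let $u=\min\{k,w/2\}$. In any full input word, choose $u$ consecutive letters and a position $i$ whose $k$-mer contains them. Varying these letters gives $4^u$ variants of $S$, with distinct $k$-mers at position $i$.

By Chebyshev's inequality, none of these $k$-mers is retained with probability at most $1/(s4^u)\le1/4$. They all have the same hash value with probability at most $1/H\le1/4$. Outside these two events, the correct output is not the same for all variants.

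An algorithm that does not read the word behaves identically on all variants. Hence each full word is read with probability at least $1/2$, and there are $\Omega(n/\log n)$ full words. □

**Proof of Corollary 3** Pad the sequences to $n$ positions, sketch them, and discard the added positions. Radix sorting gives the two sketches and their intersection in time $O(\sqrt n)$ plus the length of the lists.

Apply Theorem 1(a) with $U=A\cup B$. Except with probability $O(n^{-2})$, the seed $\alpha$ succeeds and $h$ has no collisions on $U$.

For a successful $\alpha$, apply (1) with $\eta=\epsilon/(2+\epsilon)$ to the numbers of retained elements of $A$, $B$ and $A\cap B$. The three failure probabilities sum to at most
$$3e\cdot\exp\{-s|A\cap B|\eta^2/3\}+O(n^{-2}).$$
If none of these failures occurs, then $\cos\theta'/\cos\theta$ lies between $(1-\eta)/(1+\eta)\ge1-\epsilon$ and $(1+\eta)/(1-\eta)=1+\epsilon$. □

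**Proof of Theorem 4** Put $\tau=\lfloor\Lambda/44\rfloor$. If $\tau=0$, use a separate cell for each $k$-mer, at a cost of $n=O(n/\Lambda)$ calls.

Otherwise $4\tau\le k$. Draw $\pi$ from dedicated cells by rejection sampling. This takes $O(\tau2^{6\tau})=O(n/\Lambda)$ expected calls, because $2^\Lambda\le n$. Index the labels by $[N]$, where now
$$N=\tau4^{5\tau}\le(w/s)^{1/4}\le\max\{w,1/s\}^{1/2}.$$
By Lemma 6 there are $O(n/\Lambda)$ blocks in expectation, each with a single core.

*Case $w\le1/s$.* Give each possible core $y$ its own $N$ cells, and let $z(y)$ be their concatenation. With $b=w$, set
$$h(x)=\Pi\big(z(\mathrm{core}(x))\big)_{\lambda(x)}.$$
By Lemmas 6(i) and 7, this function is fully random.

For each block, read the first cell of its core. If the value is at least $NsH$, no $k$-mer of the block is retained. Otherwise, read the remaining cells. The expected cost per block is at most $1+N^2s\le2$.

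*Case $w>1/s$.* Put $b=\lfloor w/N\rfloor\ge\lfloor\sqrt w\rfloor$. One cell per core supplies the top $b$ hash bits for all $N$ labels. A separate cell for each $k$-mer supplies its remaining bits. This function is also fully random.

The separate cell is needed only when the top bits are less than $\lceil s2^b\rceil$, which has probability at most $s+2^{-b}$. Since $\Lambda\le2\log w$, we have $2^{-b}=O(1/\Lambda)$, and the bound follows. □

For Theorem 5 we need one more lemma. Let $S$ be uniformly random, let $n_x$ count the occurrences of $x$ in $S$, and set
$$M=4^k,\qquad \nu=E[n_x]=n/M,\qquad R=24w/s.$$
The lemma limits how strongly a rare event can be associated with many $k$-mers at once.

**Lemma 8** *Suppose that $s\le1/4$ and $M\ge(2wn/s)^7$. Let $\mathcal E$ be an event of probability $\mu\le R\nu$, which may depend on $S$ and on other randomness. Put $p(x)=E[\mathbf 1_{\mathcal E}\,n_x]$. Then*
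$$\sum_{x\in\Omega}p(x)\min\{p(x),2s\nu\}=O(\mu s\nu\Lambda).$$

*Proof* Write $\mu=\rho\nu$, so that $\rho\le R$. Note that $\sum_xp(x)=\mu n$. If $\rho\le s/n^2$, then $\sum_xp(x)^2\le\mu^2n^2\le\mu s\nu$, and we are done.

Assume $\rho>s/n^2$. Sort the values of $p$ as $p_1\ge p_2\ge\cdots$, and let $J=\lceil Rn^2/s\rceil$. Since $p_j\le\mu n/J$ for $j>J$,
$$\sum_{j>J}p_j^2\le\mu^2n^2/J\le\mu s\nu.$$

Now fix $j\le J$, and let $X$ be the set of the $j$ $k$-mers with the largest values of $p$. For an integer $d\ge1$, let $W$ count the pairs of positions at distance at least $d$ whose $k$-mers both lie in $X$. At most $d$ occurrences of $X$ are at distance less than $d$ from the first occurrence, counting the first itself. Each of the others forms a pair with the first that is counted by $W$. Hence
$$\sum_{x\in X}n_x\le d+W.$$

Two positions at distance $e$ cover $k+\min\{e,k\}$ letters. They therefore carry two prescribed $k$-mers with probability at most $4^{-k-\min\{e,k\}}$. It follows that
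$$E[W]\le j^2\nu\,(2\cdot4^{-d}+\nu).$$

Choose $d=\max\{1,\lceil\log_4(j^2/\rho)\rceil\}$. We have $J\le48wn^2/s^2$, and $w\ge2$ because $1\le sH\le H/4$. The hypothesis on $M$ then gives $J^2\nu\le s/n^2<\rho$. Thus $E[W]\le3\mu$, and
$$jp_j\le p_1+\dots+p_j\le\mu(d+3)\le\mu(L+\log j),\tag{3}$$
where $L=4+\max\{0,\log(1/\rho)\}$.

If $\rho\le s^2$, then (3) gives
$$\sum_{j\le J}p_j^2=O(\mu^2L^2)=O(\mu\nu\sqrt\rho)=O(\mu s\nu).$$

If $\rho>s^2$, then $L=O(\Lambda)$. Put $m=\lceil(R/s)^2\rceil$, so that $\log m=O(\Lambda)$. By (3), the terms with $j\le\min\{m,J\}$ contribute at most
$$2s\nu\cdot\mu(L+\log m)=O(\mu s\nu\Lambda).$$
The terms with $m<j\le J$ contribute
$$O(\mu^2\Lambda^2/m)=O(\mu s\nu\cdot\Lambda^2s/R)=O(\mu s\nu),$$
because $s/R\le2^{-\Lambda}$. □

**Proof of Theorem 5** By averaging, we may fix the private coins of the algorithm. We may also assume that it never reads a cell twice. Let $Q$ be the set of cells it reads, and let $q=E|Q|$.

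*Step 1: the cost of the output.* Given $S$, the transcript of the algorithm has entropy $w\,E[\,|Q|\mid S\,]$. It determines $\min\{h(x),sH\}$ for every distinct $k$-mer $x$ of $S$. These variables are independent, and each has entropy at least $sw$.

Two different positions carry equal $k$-mers with probability $1/M$, even if they overlap. The expected number of distinct $k$-mers is therefore at least $n-n^2/(2M)\ge n/2$. Hence $q\ge sn/2$.

It remains to prove $q=\Omega(n/\Lambda)$. We may assume $s\le1/4$ and $q\le n$.

*Step 2: revealing the frequently read cells.* An observer who does not see $S$ inspects the oracle as follows. While some uninspected cell belongs to $Q$ with conditional probability at least $R\nu$, given what the observer has seen, the observer inspects the first such cell. Let $V$ be the final transcript.

The inspected cells are distinct, and each belongs to $Q$ with conditional probability at least $R\nu$ at the moment it is chosen. Their expected number is therefore at most $q/(R\nu)\le M/R$. So the entropy of $V$ is at most $wM/R=sM/24$.

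Let $Z_x$ indicate that $x$ is retained, and put $s_x=\Pr[Z_x=1\mid V]$. Call $x$ *good* if $s/2\le s_x\le2s$. Since the $Z_x$ are mutually independent, the mutual informations satisfy
$$\sum_xI(Z_x;V)\le sM/24.$$

Each $I(Z_x;V)$ is the expected relative entropy of $\mathrm{Bernoulli}(s_x)$ with respect to $\mathrm{Bernoulli}(s)$. This relative entropy is at least $(\sqrt{s_x}-\sqrt s)^2$, which exceeds $s/12$ when $x$ is not good. The expected number of good $k$-mers is thus at least $M/2$.

*Step 3: comparing two executions.* Condition on $V$. The sequence $S$ remains uniform and independent of the oracle. Draw two conditionally independent copies of the pair (sequence, oracle), and mark the second copy by primes.

Suppose that $x$ occurs in both sequences, with $Z_x=0$ and $Z'_x=1$. Then $Q$ and $Q'$ share a cell outside $V$. Otherwise the two finite transcripts would be compatible. On a set of oracles of positive probability, the algorithm would then declare $x$ discarded in one sequence and retained in the other.

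Consequently, almost surely,
$$n_xn'_x(1-Z_x)Z'_x\le\sum_{c\notin V}\mathbf 1_{c\in Q}\,n_x\cdot\mathbf 1_{c\in Q'}\,n'_xZ'_x.\tag{4}$$

Define
$$\mu_c=\Pr[c\in Q\mid V],\qquad p_c(x)=E[\mathbf 1_{c\in Q}\,n_x\mid V].$$
For $c\notin V$, the stopping rule gives $\mu_c<R\nu$. For good $x$,
$$E[\mathbf 1_{c\in Q}\,n_xZ_x\mid V]\le\min\{p_c(x),\nu s_x\}\le\min\{p_c(x),2s\nu\},$$
and the left side of (4) has conditional mean $\nu^2s_x(1-s_x)\ge\nu^2s/4$.

Take conditional expectations in (4), sum over the good $x$, and apply Lemma 8 to each event $\{c\in Q\}$ with $c\notin V$. This gives
$$\frac{\nu^2s}{4}\,\#\{x\text{ good}\}\le\sum_{c\notin V}\sum_xp_c(x)\min\{p_c(x),2s\nu\}=O\Big(s\nu\Lambda\sum_c\mu_c\Big).$$

Finally, average over $V$. Since $E\sum_c\mu_c=q$, we obtain $M\nu^2s/8=O(s\nu\Lambda q)$. As $M\nu=n$, this is $q=\Omega(n/\Lambda)$. □

## Discussions

### Conclusions

Hashing each $k$-mer separately is not an inherent cost of FracMinHash. With a suitably designed hash function, the retained $k$-mers of a packed sequence can be listed in expected time proportional to the size of the input in words plus the size of the output. The function is independent enough for the Chernoff analysis of the cosine similarity. Full independence also permits a saving in oracle calls. In the range covered by Theorems 4 and 5, the saving is exactly of order $\min\{\log(w/s),1/s\}$.

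### Further improvements

The constants in Theorem 1 are large, and we make no claim about wall-clock time at current genome sizes. The input must already be packed, and the sketches are not interchangeable with those produced by MurmurHash3. A version with small tables for $k$ between 21 and 51 would be of practical interest.

We have treated a single strand. For odd $k$, one can also sketch the reverse complement and keep a $k$-mer if either orientation is retained. This doubles the time and halves the independence, and it samples canonical $k$-mers at rate $2s-s^2$.

Two theoretical questions remain open. We have not determined the smallest $k$ for which the bound of Theorem 5 holds. We also do not know how the optimal cost changes between $n^\delta$-wise and full independence.

## References

1. Irber L, Brooks PT, Reiter T, Pierce-Ward NT, Hera MR, Koslicki D, Brown CT. Lightweight compositional analysis of metagenomes with FracMinHash and minimum metagenome covers. bioRxiv. 2022.
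2. Broder AZ. On the resemblance and containment of documents. Compression and Complexity of Sequences. 1997.
3. Hera MR, Koslicki D. Estimating similarity and distance using FracMinHash. Algorithms Mol Biol. 2025.
4. Lemire D, Kaser O. Recursive n-gram hashing is pairwise independent, at best. Comput Speech Lang. 2010. arXiv:0705.4676.
5. Siegel A. On universal classes of extremely random constant-time hash functions. SIAM J Comput. 2004.
6. Thorup M. Simple tabulation, fast expanders, double tabulation, and high independence. FOCS. 2013. arXiv:1311.3121.
7. Groot Koerkamp R, Martayan I. SimdMinimizers: computing random minimizers, fast. SEA. 2025.
8. Belbasi M, Blanca A, Harris RS, Koslicki D, Medvedev P. The minimizer Jaccard estimator is biased and inconsistent. Bioinformatics. 2022.
9. Rouzé T, Martayan I, Marchet C, Limasset A. Fractional hitting sets for efficient and lightweight genomic data sketching. WABI. 2023.
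10. Amossen RR, Campagna A, Pagh R. Better size estimation for sparse matrix products. Algorithmica. 2014.
11. Kutzkov K, Pagh R. Consistent subset sampling. SWAT. 2014. arXiv:1404.4693.
12. Deorowicz S, Kokot M, Grabowski S, Debudaj-Grabysz A. KMC 2: fast and resource-frugal k-mer counting. Bioinformatics. 2015.
13. Kempa D, Kociumaka T. String synchronizing sets: sublinear-time BWT construction and optimal LCE data structure. STOC. 2019.
14. Ertl O. SuperMinHash: a new minwise hashing algorithm for Jaccard similarity estimation. 2017. arXiv:1706.05698.
15. Impagliazzo R, Rudich S. Limits on the provable consequences of one-way permutations. STOC. 1989.
16. Barak B, Mahmoody-Ghidary M. Merkle puzzles are optimal: an $O(n^2)$-query attack on any key exchange from a random oracle. CRYPTO. 2009.
17. Schmidt JP, Siegel A, Srinivasan A. Chernoff–Hoeffding bounds for applications with limited independence. SIAM J Discrete Math. 1995.
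18. Fine NJ, Wilf HS. Uniqueness theorems for periodic functions. Proc Amer Math Soc. 1965.
19. Karp RM, Rabin MO. Efficient randomized pattern-matching algorithms. IBM J Res Dev. 1987.
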